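# Anglers' fishing problem with general holding times: when do optimal stopping times exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An angler divides an expedition into finitely many epochs. In each epoch he uses one or more rods, whose catches form independent renewal–reward processes. He gains a bounded utility of the catch, pays for time, and chooses when each epoch ends. The horizon $t_0$ is finite, or infinite with costs that eventually increase without bound. Karpowicz and Szajowski solved the problem for two epochs, a finite horizon and differentiable costs, assuming that the holding time laws have densities and satisfy $F(t_0)<1$. We replace these assumptions on the laws by an exact condition. Suppose that in each epoch one rod has an arbitrary holding time law and the others, if any, have locally bounded densities. Then optimal stopping times exist for all reward laws, bounded continuous utilities and differentiable costs if and only if every atom $a\le t_0$ of every holding time law $F$ satisfies $\limsup_{h\downarrow0}F((a-h,a))/h=\infty$. With one rod per epoch and continuous nondecreasing costs, they exist for all laws. Both results include pay-offs that lack the upper semicontinuity required by the general existence theorems.

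## 1 Introduction

The fishing problem asks when a person who watches a stream of catches should leave. It goes back to Starr [16], and Ferguson [8] reviews its early versions. Karpowicz [11] added a second decision, a change of the fishing place. Karpowicz and Szajowski [12] then allowed two rods at once, with software testing and proofreading as applications.

Their main result, Theorem 4 together with Theorem 2, constructs an optimal pair of stopping times as a limit of rules for a bounded number of fish. It assumes a finite horizon $t_0$, differentiable costs, and holding time laws with densities and $F(t_0)<1$. Its recursion involves one rod in each epoch. General distributions and an infinite horizon are named there as possible extensions.

The obstacle to general distributions is the presence of atoms, which appear whenever some events are scheduled. If a catch can lower the pay-off, the angler may wish to leave just before a moment at which a fish arrives with positive probability. No stopping time does this.

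The general existence theorems exclude this situation. El Karoui [6] and Kobylanski and Quenez [14] require upper semicontinuity of the reward, at least in expectation along stopping times. The multiple stopping theorem of Kobylanski, Quenez and Rouy-Mironescu [15] requires continuity in expectation. Foresta [9] treats marked point processes with totally inaccessible jumps. Chen, Guo and Liao [4] allow general semi-Markov kernels, but stop before the horizon only at jump moments. For stopping of semi-Markov processes see also Boshuizen and Gouweleeuw [2].

We use the iteration of a one-jump operator, due to Gugerli [10] and used in [5, 7, 12]. We also use the pay-off for stopping "just before" a moment, which is a form of Bismut's quasi-stopping [1]. The new step is Lemma 5. If a catch at an atom is harmful, then so is a slightly earlier catch on the same rod. When such earlier catches are likely enough, the angler does at least as well by leaving strictly earlier, and the supremum is attained.

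Section 3 solves the problem for one epoch. Section 4 treats any number of epochs and rods, and proves the main result, Theorem 3, which gives necessary and sufficient conditions on the laws.

### 1.1 The angler's expedition

The horizon is $t_0\in(0,\infty]$ and there are $L$ epochs. In epoch $l$ the angler uses $d_l$ rods, which start afresh when the epoch begins. Rod $i$ has i.i.d. holding times with law $F_{l,i}$ on $(0,\infty)$ and i.i.d. rewards with law $H_{l,i}$ on $[0,\infty)$. All these variables are independent. We write $F(t)=F((0,t])$ and $\bar F=1-F$.

Let $M^l_t\in[0,\infty)^{d_l}$ be the vector of rewards collected in epoch $l$ up to and including time $t$ of that epoch. If the epochs have lengths $u=(u_1,\dots,u_L)$, with $|u|=\sum u_l\le t_0$, the angler receives $W(M^1_{u_1},\dots,M^L_{u_L},u)$.

A pay-off is *standard* if
$$W(m,u)=\sum_{l=1}^L\big[g_l(m^l)-c_l(u_l)\big],$$
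with bounded continuous utilities $g_l$ and continuous costs $c_l$. If $t_0=\infty$, we also require each $c_l$ to be eventually nondecreasing and unbounded. The theorems of [12] concern standard pay-offs with $L=2$. Their penalty for passing $t_0$ has the same effect as our constraint.

## 2 The optimization problem

### 2.1 Filtrations and Markov moments

Each epoch's stream of catches is realized on its canonical space, with its natural filtration. A *strategy* is a vector $\sigma=(\sigma_1,\dots,\sigma_L)$ of a.s. finite lengths with $|\sigma|\le t_0$. Here $\sigma_l$ is a measurable function of the first $l$ streams, and it is a stopping time of the $l$-th stream whenever the earlier streams are fixed. The value is
$$V=\sup_\sigma \mathbf E\,W(M^1_{\sigma_1},\dots,M^L_{\sigma_L},\sigma).$$
For convenience this definition lets the angler see abandoned streams in full. Our optimal and nearly optimal strategies use only the catches actually made, so the results also hold for that smaller class.

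In a given epoch let $T_0=0$, and let $T_1<T_2<\cdots$ be the moments at which at least one rod catches a fish. We write $T^l_n$ when the epoch matters. Then $T_n\to\infty$, and we put $T_\infty=\infty$. Let $\mathcal F_n$ be the history up to $T_n$.

**Lemma 1** ([3, Appendix A2]; also [12, Lemma 1]). *For every stopping time $\tau$ there are $\mathcal F_n$-measurable delays $R_n\in[0,\infty]$ such that $\tau\wedge T_{n+1}=(T_n+R_n)\wedge T_{n+1}$ on $\{\tau\ge T_n\}$.*

Conversely, such delays define the stopping time $T_\eta+R_\eta$, where $\eta=\inf\{n:T_n+R_n<T_{n+1}\}$. It is infinite if $\eta=\infty$.

### 2.2 Conditions on the pay-off and the laws

Fix $G>0$ and finite nondecreasing functions $b_j$ with $b_j(0)=0$. If $t_0<\infty$, take $b_j\equiv0$. Otherwise assume $b_j(t)\to\infty$. Put $b(u)=\sum_jb_j(u_j)$.

Let $\mathcal P_l$ consist of the Borel functions $w(m,u)$ of $m=(m^1,\dots,m^l)$ and $u\in[0,\infty)^l$, $|u|\le t_0$, that satisfy
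$$-b(u)\le w(m,u)\le G-b(u)\tag{1}$$
and, for each $m$, are upper semicontinuous (u.s.c.) in $u$ and left-continuous in each $u_j$.

We assume $W\in\mathcal P_L$. Every standard pay-off has this property after adding a constant and choosing $G$. For $t_0=\infty$ take $b_l(t)=\max_{s\le t}c_l(s)-c_l(0)$.

Let $e_l$ be the $l$-th unit vector. For a pay-off $w$, the possible gain from mere waiting in epoch $l$ is
$$\omega_l(t,h)=\sup_{m,\ u:\,u_l=t}\big(w(m,u)-w(m,u-he_l)\big)^+ .$$
We consider three alternative conditions on epoch $l$.

- **(A)** No $F_{l,i}$ has an atom in $(0,t_0]$.
- **(B)** The pay-off is nondecreasing in each coordinate of $m^l$.
- **(C)** The laws $F_{l,i}$, $i\ge2$, have locally bounded densities. For every atom $a\le t_0$ of $F_{l,1}$, every finite $t\in(0,t_0]$ and every $\delta>0$, there are arbitrarily small $h>0$ with
$$\omega_l(t,h)+(d_l-1)h\le\delta\,F_{l,1}((a-h,a)).$$

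Conditions (A) and (B) exclude predictable downward jumps of the pay-off at catches, and so belong to the setting of [6, 14]. Condition (C) allows such jumps.

## 3 Construction of the optimal last stopping time

Fix $l$ and $w\in\mathcal P_l$. We drop the index $l$ from $d_l$, $e_l$ and the laws.

A *state* is a triple $x=(m,u,\alpha)$, where $\alpha_i\ge0$ is the age of the running holding time of rod $i$ and $\bar F_i(\alpha_i)>0$. It is *proper* if $\max_i\alpha_i\le u_l$. Write
$$\bar t(x)=t_0-|u|,\qquad w_r(x)=w(m,u+re),\qquad w(x)=w_0(x).$$

Under $\mathbf P_x$ the first holding time of rod $i$ has tail $\bar F_i(\alpha_i+\cdot)/\bar F_i(\alpha_i)$, and the rest of the stream is as before. Thus $\mathbf P_x$ depends only on $\alpha$. On $\{T_n\le\bar t(x)\}$ let $x_n$ be the state just after $T_n$. By the renewal property, the remaining stream has law $\mathbf P_{x_n}$ given $\mathcal F_n$. If $x$ is proper, so is $x_n$.

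Let $Y_t$ be the pay-off for stopping after a further time $t$. Let $\mathcal T(x)$ be the set of $\mathbf P_x$-a.s. finite stopping times $\tau\le\bar t(x)$.

### 3.1 A fixed number of catches

Let $\mathcal V$ be the set of Borel functions $v$ of the state that are u.s.c. in $u$ and satisfy $w\le v\le G-b(u)$. For $v\in\mathcal V$ and $0\le r\le\bar t(x)$ define
$$\phi_v(x,r)=\mathbf E_x\big[w_r(x)1_{\{T_1>r\}}+v(x_1)1_{\{T_1\le r\}}\big],$$
$$\phi^-_v(x,r)=\mathbf E_x\big[w_r(x)1_{\{T_1\ge r\}}+v(x_1)1_{\{T_1<r\}}\big].$$
If $t_0=\infty$ we allow $r=\infty$, where both expressions mean $\mathbf E_xv(x_1)\in[-\infty,G]$. Put
$$\phi_v^*=\max(\phi_v,\phi_v^-),\qquad \Phi v(x)=\sup_r\phi_v(x,r).$$

**Lemma 2.** *Let $v\in\mathcal V$.*

(a) *For $0<r<\infty$, $\phi_v^-(x,r)=\lim_{s\uparrow r}\phi_v(x,s)$.*

(b) *The function $\phi_v^*$ is u.s.c. in $(u,r)$.*

(c) *We have $\Phi v=\max_r\phi^*_v\in\mathcal V$. The least maximizer $\rho_v(x)$ of $\phi_v^*(x,\cdot)$ is Borel. For each $\varepsilon>0$ there is a Borel delay $r(x)$ with $\phi_v(x,r(x))\ge\Phi v(x)-\varepsilon$.*

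*Proof.* Part (a) follows from left continuity of $w$ and bounded convergence.

For (b), let $(u^n,r_n)\to(u,r)$. Passing to a subsequence, assume that all $r_n<r$, all $r_n=r$, or all $r_n>r$. Each of the sequences $1_{\{T_1\le r_n\}}$ and $1_{\{T_1<r_n\}}$ then converges pointwise, either to $1_{\{T_1\le r\}}$ or to $1_{\{T_1<r\}}$. The measure does not depend on $u$, the integrands are at most $G$, and $w$ and $v$ are u.s.c. Fatou's lemma gives (b).

By (a), $\Phi v=\sup_r\phi_v^*$. By (b) and compactness of $[0,\infty]$, this supremum is attained and is u.s.c. in $u$. The bounds on $\Phi v$ follow from $\phi_v(x,0)=w(x)$ and the monotonicity of $b$.

If $X$ is a standard Borel space, a Borel subset of $X\times[0,\infty]$ with compact sections has a Borel projection on $X$ [13, Theorem 18.18]. Applied to $\{\phi_v^*\ge c\}$, this shows that $\Phi v$ is Borel. Applied to $\{r\le s,\ \phi_v^*\ge\Phi v\}$, it shows that $\rho_v$ is Borel.

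Finally, take $r(x)=\rho_v(x)$ if $\phi_v(x,\rho_v(x))=\Phi v(x)$. Otherwise $0<\rho_v(x)<\infty$, and by (a) we can take $(1-1/j)\rho_v(x)$ with the least suitable integer $j$. ∎

Define $v_0=w$ and $v_K=\Phi v_{K-1}$.

**Lemma 3.** *We have $v_K(x)=\sup\{\mathbf E_xY_\tau:\tau\in\mathcal T(x),\ \tau\le T_K\}$.*

*Proof.* Let $\tau\le\bar t(x)$ have delays $R_n$. We may replace $R_n$ by $R_n\wedge\bar t(x_n)$. For $v\in\mathcal V$, on $\{\tau\ge T_n\}$,
$$\mathbf E_x\big[Y_\tau1_{\{\tau<T_{n+1}\}}+v(x_{n+1})1_{\{\tau\ge T_{n+1}\}}\,\big|\,\mathcal F_n\big]=\phi_v(x_n,R_n).\tag{2}$$
Hence the expectation of $Y_\tau1_{\{\tau<T_n\}}+v_{K-n}(x_n)1_{\{\tau\ge T_n\}}$ is nonincreasing in $n\le K$. It equals $v_K(x)$ for $n=0$ and $\mathbf E_xY_{\tau\wedge T_K}$ for $n=K$. With the Borel delays of Lemma 2(c), it drops by at most $\varepsilon$ at each step. ∎

### 3.2 An unlimited number of catches

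By Lemma 3 the sequence $v_K$ is nondecreasing. Denote its limit by $v_\infty$.

**Lemma 4.** *We have $v_\infty(x)=\sup_{\tau\in\mathcal T(x)}\mathbf E_xY_\tau$, $v_\infty\in\mathcal V$ and $\Phi v_\infty=v_\infty$. If $F_2,\dots,F_d$ have densities, then each $v_K$, $K\le\infty$, is jointly u.s.c. in $(u,\alpha_2,\dots,\alpha_d)$.*

*Proof.* By (1),
$$Y_\tau\le Y_{\tau'}+G1_{\{\tau'<\tau\}}\qquad\text{whenever }\tau'\le\tau.\tag{3}$$
Thus $\mathbf E_xY_\tau\le v_K(x)+G\,\mathbf P_x(T_K<\tau)$. Letting $K\to\infty$ gives the first assertion.

Let $v_K^s$ be the supremum defining $v_K$, restricted further to $\tau\le s$. We claim that, for $u$ in a bounded set,
$$0\le v_K-v_K^s\le\varepsilon_s,\qquad \varepsilon_s\to0\ \text{ as }s\to\infty,\tag{4}$$
uniformly in $K\le\infty$ and in the state. This is trivial if $t_0<\infty$. Otherwise it suffices to consider $\tau$ with $\mathbf E_xY_\tau\ge w(x)$. For these, (1) gives $\mathbf E_x[b_l(u_l+\tau)-b_l(u_l)]\le G$. So, for large $s$,
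$$\mathbf P_x(\tau>s)\le \frac{G}{b_l(u_l+s)-b_l(u_l)}.$$
Now (3) with $\tau'=\tau\wedge s$ proves (4).

It follows that $v_\infty-v_K\le\varepsilon_s+G\,\mathbf P_x(T_K<s)$. The convergence is therefore locally uniform in $u$, so $v_\infty\in\mathcal V$. Monotone convergence and an interchange of suprema give $\Phi v_\infty=v_\infty$.

Suppose that $F_i$ has a density $f_i$ for $i\ge2$. Then $f_i(\alpha_i+\cdot)/\bar F_i(\alpha_i)$ is continuous in $\alpha_i$ as an element of $L^1$. Hence $\mathbf P_x$ is continuous in $(\alpha_2,\dots,\alpha_d)$ in total variation. For $\tau\le s$, the variable $Y_\tau$ is a function of the stream that does not involve $\alpha$, and it is bounded uniformly in $\tau$ and in bounded $u$. So $v_K^s$ is continuous in these ages, locally uniformly in $u$. By (4) the same holds for $v_K$. Together with upper semicontinuity in $u$, this proves the last assertion. ∎

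The next lemma shows that the angler never needs to stop "just before" a moment.

**Lemma 5.** *Assume (A), (B) or (C). If $x$ is proper and $v=v_K$ with $K\le\infty$, then $\phi_v(x,\rho_v(x))=\Phi v(x)$.*

*Proof.* Put $r=\rho_v(x)$ and suppose that the assertion fails. Then $0<r<\infty$, $\phi_v^-(x,r)=\Phi v(x)$, and
$$\phi_v(x,r)-\phi_v^-(x,r)=\mathbf E_x\big[v(x_1)-w_r(x);\,T_1=r\big]\tag{5}$$
is negative. Since $x$ is proper, $\alpha_i+r\le t_0$ for all $i$. Under (A) the event $\{T_1=r\}$ is null. Under (B) we have $v(x_1)\ge w(x_1)\ge w_r(x)$ on it. Both cases are impossible.

Assume (C). Simultaneous catches have probability zero. Since $\mathbf P_x(T_1=r)>0$, the point $a=\alpha_1+r$ is an atom of $F_1$, and
$$\pi=\prod_{i\ge2}\frac{\bar F_i(\alpha_i+r)}{\bar F_i(\alpha_i)}>0 .$$
For $0<z\le r$, the expected value after a first catch on rod 1 at time $z$ is
$$\bar v(z)=\int v\big(m^{\xi},\,u+ze,\,(0,\alpha_2+z,\dots,\alpha_d+z)\big)\,H_1(d\xi),$$
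where $m^\xi$ is $m$ with $\xi$ added to the catch of that rod.

By Lemma 4 and Fatou's lemma, $\bar v$ is u.s.c. Since (5) is negative, $\bar v(r)<w_r(x)$. Hence there is $\gamma>0$ such that $\bar v(z)\le w_r(x)-\gamma$ for all $z<r$ close to $r$.

The probability that $T_1\in(r-h,r)$ and rod 1 makes the catch is at least $\pi F_1((a-h,a))$. The corresponding probability for each other rod is $O(h)$, and $v\le G$. So, for a constant $C$ and all small $h$,
$$\begin{aligned}
\phi_v^-(x,r)-\phi_v(x,r-h)
&=\mathbf E_x\big[v(x_1)-w_r(x);\,r-h<T_1<r\big]\\
&\quad+\mathbf P_x(T_1>r-h)\big[w_r(x)-w_{r-h}(x)\big]\\
&\le-\gamma\pi F_1((a-h,a))+C(d-1)h+\omega_l(u_l+r,h).
\end{aligned}$$
By (C), the last expression is nonpositive for some small $h>0$. Then $r-h$ maximizes $\phi_v^*(x,\cdot)$, which contradicts the minimality of $r$. ∎

Put $r_0=0$, $r_K=\rho_{v_{K-1}}$ and $r_\infty=\rho_{v_\infty}$. Let $\tau_K$ be the stopping time with delays $r_{K-n}(x_n)$, $n\le K$. Let $\tau_\infty$ be the stopping time with delays $r_\infty(x_n)$.

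**Theorem 1.** *Assume (A), (B) or (C), and let $x$ be proper.*

(i) *For every $K\le\infty$, $\tau_K\in\mathcal T(x)$ and $\mathbf E_xY_{\tau_K}=v_K(x)$.*

(ii) *We have $r_K(x)\uparrow r_\infty(x)$.*

(iii) *Under (A) or (B), $\tau_K\uparrow\tau_\infty$ a.s.*

*Proof.* (i) For finite $K$, Lemma 5 gives equality at each step in the proof of Lemma 3. For $\tau=\tau_\infty$, (2) and Lemmas 4 and 5 give
$$v_\infty(x)=\mathbf E_x\big[Y_\tau1_{\{\tau<T_n\}}+v_\infty(x_n)1_{\{\tau\ge T_n\}}\big]\qquad\text{for all }n.$$
The integrand is at most $G$. On $\{\tau<\infty\}$ it eventually equals $Y_\tau$. Since $\tau\le\bar t(x)$, the event $\{\tau=\infty\}$ requires $t_0=\infty$, and on it the integrand is at most $G-b_l(T_n)\to-\infty$. Fatou's lemma shows that this event is null and that $\mathbf E_xY_\tau\ge v_\infty(x)$.

(ii) Let $v\le v'$ be two of the functions $v_K$, $K\le\infty$. The difference $\phi_{v'}-\phi_v=\mathbf E_x[(v'-v)(x_1);T_1\le r]$ is nondecreasing in $r$. For $r<\rho_v$, Lemma 5 gives $\phi_v(x,r)<\phi_v(x,\rho_v)$, and hence $\phi_{v'}(x,r)<\phi_{v'}(x,\rho_v)$. By Lemma 5 for $v'$, it follows that $\rho_{v'}\ge\rho_v$.

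Thus $r_K(x)$ increases to some $r\le r_\infty(x)$. Moreover,
$$\phi_{v_\infty}(x,r_K(x))\ge\phi_{v_{K-1}}(x,r_K(x))=v_K(x)\to v_\infty(x).\tag{6}$$
By Lemma 2(b), $r$ maximizes $\phi^*_{v_\infty}(x,\cdot)$. Hence $r=r_\infty(x)$.

(iii) By (ii), the $\tau_K$ increase and are at most $\tau_\infty$. Let $T_\eta\le\tau_\infty<T_{\eta+1}$. Suppose that for each $n<\eta$ we have $r_K(x_n)\ge T_{n+1}-T_n$ for large $K$. Then eventually $\tau_K=T_\eta+r_{K-\eta}(x_\eta)$, which tends to $\tau_\infty$.

Otherwise there is a first $n<\eta$ with
$$r_K(x_n)<r_\infty(x_n)=T_{n+1}-T_n\quad\text{for all finite }K,\tag{7}$$
and $\tau_K\to T_{n+1}$. Under (A), the event (7) is null.

Under (B), consider a proper state $y$ with $r_K(y)<r_\infty(y)=r<\infty$ for all finite $K$. By (6) and Lemma 2(a), $\phi^-_{v_\infty}(y,r)=v_\infty(y)$. So the expectation in (5), for $v_\infty$ and $y$, is nonpositive. Since $v_\infty(x_1)\ge w(x_1)\ge w_r(y)$ on $\{T_1=r\}$, we get $v_\infty(x_1)=w(x_1)$ there, $\mathbf P_y$-a.s. This means $r_\infty(x_1)=0$. Applying this with $y=x_n$ gives $\tau_\infty=T_{n+1}$ a.s. on (7). ∎

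## 4 Construction of the earlier stopping times

For $K\le\infty$ and $w\in\mathcal P_l$, let $J_Kw$ be $v_K$ evaluated at $m^l=0$, $u_l=0$, $\alpha=0$. It is a function of the outcome of the first $l-1$ epochs.

**Lemma 6.** *We have $J_Kw\in\mathcal P_{l-1}$. If an epoch $j<l$ satisfies (A), (B) or (C) for $w$, it satisfies the same condition for $J_Kw$.*

*Proof.* Measurability, (1) and upper semicontinuity follow from $v_K\in\mathcal V$. Monotonicity in $m^j$ passes to the suprema in Lemmas 3 and 4.

Let $x^h$ be $x$ with $u_j$ reduced by $h$, and let $Y^h$ be its pay-off process. Then $\mathbf P_{x^h}=\mathbf P_x$, $\mathcal T(x)\subset\mathcal T(x^h)$ and $Y_\tau-Y^h_\tau\le\omega_j(u_j,h)$. So $J_K$ does not increase $\omega_j$.

Also $Y^h_\tau\to Y_\tau$ as $h\downarrow0$, and $Y_\tau^h\ge Y_\tau-G$. Fatou's lemma, applied to those $\tau$ for which $Y_\tau$ is integrable, gives $\liminf_{h\downarrow0}v_K(x^h)\ge v_K(x)$. With upper semicontinuity this proves left continuity. ∎

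We can therefore define $W^K_L=W$ and $W^K_{l-1}=J_KW^K_l$. Let $V_K$ be the value over strategies with $\sigma_l\le T^l_K$ for all $l$, so that $V_\infty=V$.

**Theorem 2.** *Let $W\in\mathcal P_L$ and let the laws be arbitrary.*

(i) *We have $V_K=W_0^K$ for $K\le\infty$, and $V_K\uparrow V$.*

(ii) *If every epoch satisfies one of (A), (B), (C), it is optimal to use in epoch $l$ the rule $\tau_\infty$ for the pay-off $W^\infty_l$.*

(iii) *If $t_0<\infty$, then for every $\theta>0$*
$$V-V_K\le G\,\mathbf P\big(\min_lT^l_K<t_0\big)=o(\theta^K).$$
*As a bound over standard pay-offs with values in $[0,G]$, this is best possible for $L=1$, and best possible up to a factor $L$ in general.*

*Proof.* Fix the first $l-1$ streams. By Lemmas 3 and 4, for any strategy admitted in $V_K$, the conditional expectation of $W_l^K$ is at most $W^K_{l-1}$. Hence $V_K\le W_0^K$.

The Borel delays in the proof of Lemma 3 make the loss in each epoch arbitrarily small. For $K=\infty$, first choose the least $k$ with $v_k\ge v_\infty-\varepsilon$ at the initial state, which is a Borel choice. Thus $V_K=W_0^K$. Under the assumption of (ii), Lemma 6 and Theorem 1 make every loss zero, which proves (ii).

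Given a strategy $\sigma$, the vector $(\sigma_l\wedge T_K^l)_l$ is also a strategy. By (1), it loses at most $G\,\mathbf P(T^l_K<\sigma_l\text{ for some }l)$. This proves $V_K\uparrow V$ and the inequality in (iii).

If $T^l_K<t_0$, some rod makes $k=\lceil K/d_l\rceil$ catches before $t_0$. For a rod with law $F$ and any $\lambda>0$, this has probability at most $e^{\lambda t_0}\big(\int e^{-\lambda z}F(dz)\big)^k$. The integral tends to zero as $\lambda\to\infty$, which gives $o(\theta^K)$.

Finally, for $W=G(u_l/t_0)^n$ we have $V=G$ and $V_K=G\,\mathbf E(1\wedge T^l_K/t_0)^n$. As $n\to\infty$, the error tends to $G\,\mathbf P(T_K^l<t_0)$. ∎

For $L=2$ and one rod per epoch, case (A) recovers Theorems 2 and 4 of [12], with least maximizers as delays. Their conditional statements at $T_n$ correspond to Theorem 1 started from $x_n$. Their contraction argument gives the geometric rate $F(t_0)^K$, which (iii) improves.

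We turn to necessity. In the next two lemmas, a rod of epoch $l$ has a law $F$ with an atom at $a\le t_0$. Put $p=F(\{a\})$ and $q=F([a,\infty))$. All rewards equal 1, and the other epochs have $g_j=0$ and $c_j(t)=t$. These epochs contribute at most zero, and exactly zero if they are skipped.

To bound the pay-off of a strategy, we fix the streams of all rods not mentioned. By Lemma 1, the first delay of $\sigma_l$ is then a constant $r$, which we may take in $[0,t_0]$. To show that no strategy is optimal, it suffices to bound the conditional expected pay-off strictly below the supremum for every $r$.

**Lemma 7.** *Let the cost $c\ge0$ vanish at a finite point $t_1\in[a,t_0]$, and suppose that*
$$c(a)<p/q,\qquad q\,[c(r)-c(a)]>F((r,a))\quad\text{for }0\le r<a .$$
*If the utility is $(1-m)^+$, where $m$ is the catch of this rod, there is no optimal strategy.*

*Proof.* After the first catch the pay-off is at most zero. So the delay $r$ yields at most $\psi(r)=\bar F(r)(1-c(r))$, with $\psi(\infty)=0$. For $r<a$ this is achieved by waiting until $t_1$ after a catch. Moreover, $\psi(a-)=q(1-c(a))>0$.

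For $r\ge a$ we have $\psi(r)\le q-p<\psi(a-)$. For $r<a$, either $\psi(r)\le0$ or
$$\psi(r)\le q(1-c(r))+F((r,a))<\psi(a-).$$
Thus the value is $\psi(a-)$ and is not attained. ∎

**Lemma 8.** *Let a second rod of the same epoch have an atomless law $Q$ with $\bar Q(a)>0$. Suppose that $F((r,a))<\Lambda\,Q((r,a))$ for some $\Lambda$ and all $0\le r<a$. Then some standard pay-off with differentiable nondecreasing costs has no optimal strategy.*

*Proof.* Let $m$ and $m'$ be the catches of the two rods. Take the utility $(1-m)^+\min(\theta+m',1)$, where $0<\theta<q/(1+\Lambda)$. Take the cost $(B(t-a)^+)^2$, with $B$ so large that $Q((a,a+1/B))<\theta p\bar Q(a)$.

A delay $r\le a$ yields at most
$$\psi(r)=\theta\bar F(r)\bar Q(r)+\int_0^r\bar F\,dQ,$$
with equality if the angler stops at the first catch or at $r$, whichever comes first. For $r<a$,
$$\psi(a-)-\psi(r)\ge q\,Q((r,a))-\theta\big[Q((r,a))+F((r,a))\big]>0 .$$
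Also $\psi(a)=\psi(a-)-\theta p\bar Q(a)$. The pay-off is nonpositive from time $a+1/B$ on, so a delay $r\ge a$ yields at most $\psi(a)+Q((a,a+1/B))<\psi(a-)$. Again the value $\psi(a-)$ is not attained. ∎

Call the holding time laws *solvable* for a class of costs if an optimal strategy exists for all reward laws and all standard pay-offs with costs in that class. For $0<\beta\le1$ consider the condition
$$\limsup_{h\downarrow0}\frac{F((a-h,a))}{h^\beta}=\infty\quad\text{for every holding time law $F$ and each of its atoms }a\le t_0.\tag{$S_\beta$}$$

**Theorem 3 (main result).** *Let $t_0\in(0,\infty]$ and $L\ge1$.*

(i) *Suppose that in each epoch all rods except the first have locally bounded densities. The laws are solvable for differentiable costs if and only if $(S_1)$ holds. They are solvable for locally $\beta$-Hölder costs if and only if $(S_\beta)$ holds.*

(ii) *If each epoch has one rod, all laws are solvable for nondecreasing costs.*

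(iii) *Suppose that each epoch has at least two rods, and all except the first have exponential holding times. The laws are solvable for nondecreasing costs if and only if $(S_1)$ holds.*

(iv) *For any numbers of rods, the laws are solvable for continuous costs if and only if none has an atom in $(0,t_0]$.*

*In every solvable case, the strategy of Theorem 2(ii) is optimal.*

*Proof.* *Sufficiency.* For a standard pay-off, $\omega_l(t,h)=(c_l(t-h)-c_l(t))^+$. For fixed $t$ this is $O(h)$ for a differentiable cost, $O(h^\beta)$ for a Hölder cost, and zero for a nondecreasing cost. So (C) holds in (i)–(iii). In (iv), condition (A) holds. Theorem 2(ii) applies.

*Necessity in (i).* If $(S_\beta)$ fails, there are a law $F$, an atom $a\le t_0$ and a constant $\Lambda$ with
$$F((r,a))<\Lambda(a-r)^\beta\qquad(0\le r<a).\tag{8}$$
In the Hölder case, apply Lemma 7 with $c(r)=\Lambda|a-r|^\beta/q$ and $t_1=a$.

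In the differentiable case $\beta=1$. If $a=t_0$, the same cost is linear on $[0,t_0]$ and can be used. Otherwise choose a finite $t_1\in(a,t_0]$ and put
$$c(r)=\frac p{2q}\Big(\frac{t_1-r}{t_1-a}\Big)^n,\qquad n\text{ even}.$$
For $r<a$, Bernoulli's inequality gives $q[c(r)-c(a)]\ge pn(a-r)/(2(t_1-a))$. By (8), Lemma 7 applies for large $n$.

*Necessity in (iii).* An exponential law $Q$ with rate $\lambda$ satisfies $Q((r,a))\ge\lambda e^{-\lambda a}(a-r)$. Combine this with (8) for $\beta=1$ and apply Lemma 8.

*Necessity in (iv).* Let $F$ have an atom $a\le t_0$, and put
$$\kappa(h)=h+\int_1^2F((a-hs,a))\,ds,\qquad 0\le h\le a.\tag{9}$$
This function is increasing, continuous at $0$ and locally Lipschitz on $(0,a]$, hence absolutely continuous. It satisfies $\kappa(0)=0$ and $\kappa(h)>F((a-h,a))$ for $h>0$. Apply Lemma 7 with $t_1=a$, $c(r)=\kappa(a-r)/q$ for $r\le a$, and $c(r)=r-a$ for $r>a$. ∎

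## 5 Examples

**Example 1 (a threshold).** Take one rod and $t_0\ge1$. Let $F(\{1\})=1/2$ and $F((1-h,1))=h^\gamma/2$ for $0<h\le1$, where $\gamma>0$. This law has no density and $F(t_0)=1$, so both assumptions of [12] fail. By Theorem 3 it is solvable:

- for differentiable costs, exactly when $\gamma<1$;
- for $\beta$-Hölder costs, exactly when $\gamma<\beta$;
- for nondecreasing costs, for every $\gamma$.

With unit rewards and utility $(1-m)^+$, we have $\lim_{t\uparrow1}\mathbf EY_t=\mathbf EY_1+1/2$ for every continuous cost. So the existence theorems of [6, 14, 15] do not apply either.

**Example 2 (unbounded densities).** Let $F$ be any law with an atom $a\le t_0$. With $\kappa$ from (9), put $Q((a-h,a))=\kappa(h)/(2\kappa(a))$, and give the remaining mass of $Q$ a density on $(a,\infty)$. Then $Q$ is absolutely continuous and Lemma 8 applies. Hence local boundedness of the densities cannot be dropped from Theorem 3(i).

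**Example 3 (the limit must be taken in the delays).** Take one epoch, one rod, $t_0=2$, unit rewards and zero cost. Let $F$ be the equal mixture of the unit mass at 1 and an exponential law. Condition (C) holds. Let $N_t$ count the catches up to time $t$. Choose a bounded continuous utility $g$, strictly increasing on $[1,\infty)$, with $g(0)=\mathbf Eg(1+N_1)$.

After the first catch it is best to fish as long as allowed. So at the initial state
$$\phi_{v_K}(x,r)=g(0)+\int_{(0,r]}D_K\,dF,\qquad D_K(z)=\mathbf Eg\big(1+(N_{2-z}\wedge K)\big)-g(0).$$
Each $D_K$ is nonincreasing and left-continuous. We have $D_\infty>0$ on $(0,1)$ and $D_\infty(1)=0$, while $D_K(1)<0$ for finite $K$. Hence $r_K<1=r_\infty$.

On $\{T_1=1\}$ it follows that $\tau_K\uparrow1$. Stopping at this limit pays $g(1)$, whereas fishing on pays $g(0)>g(1)$ on average. Thus $\lim\tau_K$ is not optimal, and Theorem 1(iii) does not extend to (C).

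## 6 Conclusions

The main theorem of [12] uses differentiable costs and one rod in each epoch. In that setting, $(S_1)$ is exactly the condition on the holding times under which optimal stopping times always exist. The criterion remains valid for any finite number of epochs, for an infinite horizon with eventually nondecreasing unbounded costs, and with further rods that have locally bounded densities. The optimal rule is built from the limits of the delays in the truncated problems.

Two questions remain open here. For differentiable costs we have no exact criterion when a rod with atoms is used together with another rod that lacks a locally bounded density; Example 2 shows that $(S_1)$ is then insufficient. We also do not treat the two-person game of [12].
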